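\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\jh}{\widehat{\jmath}}

\title{Recursive bandwidth selection with optimal memory in deconvolution kernel distribution estimators with Laplace errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: We estimate a distribution function at a point from data with Laplace measurement errors, reading each observation once. Slaoui (2016) obtained the rate $n^{-2/7}$ for a stochastic approximation algorithm tuned to smoothness two, and proposed a plug-in bandwidth which needs the whole sample. We equip the algorithm with a bandwidth rule which is itself recursive and adapts to an unknown smoothness $s$. With five stored numbers it attains the mean squared error $(\log n/n)^{2s/(2s+3)}$, the best adaptive rate even for estimators which keep all the data. We then find the optimal adaptive rate at confidence level $1-\delta$ among all one-pass algorithms with $B\gtrsim\log n$ bits of memory. It is $(u/n)^{s/(2s+3)}$, where
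\[
u=\log\log n+\Big(1+\frac{\log^2n}{B}\Big)\log\frac1\delta ,
\]
and the proposed rule attains it. In particular, for fixed $\delta$, a memory of order $\log^2n/\log\log n$ bits is necessary and sufficient to match the best nonrecursive adaptive rate.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent copies of a random variable with unknown distribution function $F_X$. They are seen only through
\[
Y_i=X_i+\varepsilon_i,\qquad i=1,2,\ldots,
\]
where the errors follow the Laplace law with known scale $\sigma$. We want to estimate $F_X(x)$ at a given point $x$ as the data arrive. For a kernel $K$, write $\mathcal K(z)=\int_{-\infty}^zK(y)\,dy$. With Laplace errors, the integrated deconvoluting kernel with bandwidth $h$ is
\[
G_h(y)=\mathcal K\Big(\frac{x-y}{h}\Big)-\frac{\sigma^2}{h^2}K'\Big(\frac{x-y}{h}\Big).
\]
Building on \citet{Mok09}, \citet{Sla16} studied the Robbins--Monro algorithm
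\begin{equation}\label{eq:RM}
F_{n,X}(x)=(1-\gamma_n)F_{n-1,X}(x)+\gamma_nG_{h_n}(Y_n).
\end{equation}
His Theorem~1 assumes a Gaussian kernel, a nonrandom bandwidth and a density $f_X$ with bounded derivative. It gives a Gaussian limit, at best at the rate $n^{-2/7}$. That rate does not improve when $F_X$ is smoother. Moreover, the plug-in bandwidth proposed there is computed from double and triple sums over the sample. The estimator thus stops being recursive as soon as its bandwidth is chosen from the data.

When the whole sample is available, the problem is well understood. Rates for known smoothness are given by \citet{Fan91} and \citet{Hal08}. \citet{Dat11} treat Sobolev classes and general ordinary smooth errors by the method of \citet{Lep90}. At confidence level $1-\delta$ their adaptive estimator has the minimax rate with $n$ divided by $\log\log n+\log(1/\delta)$, and they point out that the iterated logarithm cannot be avoided. See also \citet{Dat16} for quantiles and \citet{Scr26} for a global loss. For the mean squared error, adaptation at a point classically costs a factor $\log n$ \citep{Lep90,Bro96}. Lepski's method compares about $\log n$ estimators, so its direct one-pass version stores about $\log^2n$ bits.

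For data streams, \citet{Hal94} and \citet{Yan21} study the efficiency of on-line kernel estimators when the smoothness is given. \citet{Gu12} and \citet{Com20} adapt to the smoothness, under global losses, by running a family of recursive estimators. \citet{Qua24} consider the memory needed to estimate a whole regression curve. To our knowledge, the memory needed to select a bandwidth has not been determined, nor has the best adaptive rate under a given memory.

This paper settles both questions, up to constant factors, in the model above. We keep the recursion~\eqref{eq:RM} with $\gamma_n=1/n$ and select $h_n$ by sequential tests, which examine only a few bandwidths at a time. We prove an oracle inequality for every distribution $F_X$, and a matching lower bound on H\"older classes for every one-pass algorithm, linear or not. With the least possible order of memory, the loss is the same as that of Lepski's method in mean square, but it is $\log n$ instead of $\log\log n$ in probability.

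Several ideas are borrowed. Comparing estimators across bandwidths is Lepski's principle. Searching many sequences by discarding each one as soon as it looks null is the device of \citet{Lai11} and \citet{Mal14}. In the lower bound, the reduction to one hidden biased coordinate and the chain rule over blocks follow \citet{Sha14}. Gaining a factor $\log n$ by adding up information over all time scales is an idea of \citet{Bra20}, who used it for the majority of one or several sequences of coins. Our Lemma~\ref{lem:memory} turns it into a Kullback--Leibler bound which is linear in the signal strength, as a sharp trade-off requires.

Section~\ref{sec:main} describes the bandwidth rule and states the results. Section~\ref{sec:app} applies them to particular memory budgets and to the setting of \citet{Sla16}. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

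\section{Assumptions and main results}\label{sec:main}

We first make precise what is meant by smoothness and by memory.

\begin{defi}
For $s>0$ and $L\ge1$, a distribution function $F$ belongs to $\HH(s,L)$ if there is a polynomial $P$ of degree at most $s$ such that $|F(x+z)-P(z)|\le L|z|^s$ for $|z|\le1$.
\end{defi}

\begin{defi}
Let $B$ be a positive integer. An estimator $\widehat F_n$ is a \emph{$B$-bit estimator} if
\[
M_k=T_k(M_{k-1},Y_k,U)\quad(1\le k\le n),\qquad \widehat F_n=\psi(M_n,U),
\]
where the states $M_k$ lie in a set of at most $2^B$ elements, $M_0$ is fixed, and $U$ is a random seed independent of the data. The measurable maps $T_k$ and $\psi$ are arbitrary and may depend on $n$.
\end{defi}

We work under two assumptions.
\begin{description}
\item[(A1)] The errors $\varepsilon_i$ are independent, are independent of $(X_i)$, and have the density $e^{-|y|/\sigma}/(2\sigma)$.
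\item[(A2)] $K$ is continuously differentiable on $\R$ and vanishes outside $[-1,1]$. Moreover $\int K=1$ and $\int z^iK(z)\,dz=0$ for $1\le i\le r$, where $r\ge2$ is an integer.
\end{description}

\begin{rem}
The order $r$ can be taken as large as desired. No density and no moment is required of $X_1$. If $f_X$ has a bounded derivative, then $F_X\in\HH(2,L)$ with $L=\max\{1,\|f_X'\|_\infty/2\}$.
\end{rem}

The following quantities appear in all the statements:
\begin{align*}
A&=\|K\|_1+\sigma^2\|K'\|_\infty+\sigma^{3/2}\|K'\|_2,\\
\beta(h)&=\sup_{0<h'\le h}\Big|\int K(z)F_X(x-h'z)\,dz-F_X(x)\Big|,\\
\Phi(z)&=\inf_{0<h\le1}\Big\{\beta(h)+\sqrt{z/h^3}\Big\}.
\end{align*}
Thus $\Phi(1/n)$ is the usual bound on bias plus standard deviation, at the best bandwidth for the unknown $F_X$.

\paragraph{The algorithm.}
It has two inputs, a confidence parameter $\ell\ge1$ and an integer $m\ge1$ which controls the memory. Time is cut into the epochs $E_q=\{2^q,\ldots,2^{q+1}-1\}$, $q\ge0$. \emph{Level $j$} stands for the bandwidth $2^{-j}$. For $k\in E_q$, let $Z_k(j)$ be $G_{2^{-j}}(Y_k)$ rounded towards zero to a multiple of $2^{-q}$. The rounding serves only to count bits. For $q\ge1$ set
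\[
m_q=\min\{m,q\},\qquad u_q=\frac{\ell q}{m_q}+\log q,\qquad \eta_q=\sqrt{32\,u_q2^{-q}},
\]
and let $J_q$ be the largest integer $j\ge1$ with $2^{3j/2}\eta_q\le1/2$, or $0$ if there is none. During epoch $q\ge1$, we run $m_q$ \emph{scans} in parallel on the same observations.
\begin{enumerate}
\item Scan number $i\in\{0,\ldots,m_q-1\}$ starts at level $\max\{J_q-i,0\}$. A scan at level $0$ is idle.
\item A scan at level $j\ge1$ stores the number $N$ of observations read since it arrived at that level, and the sum $D$ of the corresponding differences $Z_k(j)-Z_k(j-1)$.
\item As soon as
\begin{equation}\label{eq:rule}
N\ge\ell/\eta_q^2\qquad\text{and}\qquad |D|\le6A\,2^{3j/2}\eta_qN,
\end{equation}
the scan moves to level $\max\{j-m_q,0\}$ and resets $N$ and $D$ to zero.
\item At the end of the epoch, $\jh_q$ is the highest level occupied by a scan.
\end{enumerate}
Put $\jh_{-1}=\jh_0=0$ and $F_{0,X}(x)=0$. From now on, $F_{n,X}$ denotes the estimator
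\begin{equation}\label{eq:est}
F_{n,X}(x)=\Big(1-\frac1n\Big)F_{n-1,X}(x)+\frac1nZ_n(\jh_{q-1}),\qquad n\in E_q .
\end{equation}
Up to rounding, this is~\eqref{eq:RM} with $\gamma_n=1/n$ and $h_n=2^{-\jh_{q-1}}$. The final sample size need not be known. Besides the clock, the algorithm stores at most $3m+2$ numbers, and it evaluates $G_h$ at most $2m+1$ times per observation. We write $Q=\lfloor\log_2n\rfloor$ throughout.

We begin with an oracle inequality, which holds without any condition on $F_X$.

\begin{prop}[Memory and deviations of $F_{n,X}$]\label{prop:oracle}
Under (A1) and (A2), there are constants $C_0,C\ge1$, depending only on $K$ and $\sigma$, such that the following holds for $n\ge\max\{4,\ell\}$.
\begin{enumerate}
\item $F_{n,X}(x)$ is a $B$-bit estimator for every $B\ge C_0m_Q\log n$.
\item For every distribution function $F_X$ and every $t\ge1$,
\[
\PP\big(|F_{n,X}(x)-F_X(x)|>Ct\,\Phi(u_Q/n)\big)\le4e^{-3\ell t}+2e^{-3\ell Q/m_Q}.
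\]
\end{enumerate}
\end{prop}

The main theorem says that no algorithm with the same memory has a better adaptive rate.

\begin{theor}[Optimal pointwise convergence rate with $B$ bits]\label{theo:main}
Assume (A1) and (A2). For $1/n\le\delta\le1/4$ and an integer $B\ge C_0\log n$, let
\begin{equation}\label{eq:u}
u=\log\log n+\Big(1+\frac{\log^2n}{B}\Big)\log\frac1\delta .
\end{equation}
\begin{enumerate}
\item Take $\ell=\log(1/\delta)$ and $m=\lfloor B/(C_0\log n)\rfloor$. There are $C$ and $n_0$, depending only on $K$ and $\sigma$, such that for $n\ge n_0$, $F_{n,X}(x)$ is a $B$-bit estimator and, for all $s\in(0,r]$ and $L\ge1$,
\[
\sup_{F_X\in\HH(s,L)}\PP\Big(|F_{n,X}(x)-F_X(x)|>CL^{\frac3{2s+3}}\Big(\frac un\Big)^{\frac s{2s+3}}\Big)\le\delta .
\]
\item Let $1\le s_0<s_1$. There are $c>0$ and $n_1$, depending only on $\sigma$, $s_0$ and $s_1$, such that for $n\ge n_1$ and every $B$-bit estimator $\widehat F_n$,
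\[
\sup_{s_0\le s\le s_1}\ \sup_{F_X\in\HH(s,1)}\PP\Big(|\widehat F_n-F_X(x)|>c\Big(\frac un\Big)^{\frac s{2s+3}}\Big)>\delta .
\]
\end{enumerate}
\end{theor}

For $B\ge\log^2n$, the factor $u$ has the same order as in \citet{Dat11}, and the proof of Part~2 then applies to all estimators, whatever their memory. For a fixed confidence level, less memory is enough, and the threshold is sharp.

\begin{coro}\label{coro:threshold}
Assume (A1) and (A2). Fix $\delta\in(0,1/4]$ and $1\le s_0<s_1\le r$, and let $(B_n)$ be a sequence of positive integers. There exist a constant $C$ and $B_n$-bit estimators $\widehat F_n$ satisfying, for all large $n$,
\[
\sup_{s_0\le s\le s_1}\ \sup_{F_X\in\HH(s,1)}\PP\Big(|\widehat F_n-F_X(x)|>C\Big(\frac{\log\log n}n\Big)^{\frac s{2s+3}}\Big)\le\delta
\]
if and only if $\liminf_{n\to\infty}B_n\log\log n/\log^2n>0$.
\end{coro}

The mean squared error behaves differently, since a single scan already gives the best adaptive rate.

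\begin{theor}[Mean squared error]\label{theo:mse}
Assume (A1) and (A2).
\begin{enumerate}
\item Take $m=\ell=1$, so that $F_{n,X}(x)$ uses $O(\log n)$ bits. For every $F_X$ and $n\ge4$,
\[
\E\big[F_{n,X}(x)-F_X(x)\big]^2\le C\,\Phi^2(\log n/n).
\]
If $F_X\in\HH(s,L)$ with $s\le r$, this is at most $C'L^{6/(2s+3)}(\log n/n)^{2s/(2s+3)}$. The constants depend only on $K$ and $\sigma$.
\item Let $1\le s<s'$ and $a>2s/(2s+3)$. Any estimators $\widehat F_n$, recursive or not, whose maximal mean squared error over $\HH(s',1)$ is $O(n^{-a})$ satisfy
\[
\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac{2s}{2s+3}}\sup_{F_X\in\HH(s,1)}\E\big[\widehat F_n-F_X(x)\big]^2>0 .
\]
\item For every $s>0$, the maximal mean squared error of a $B$-bit estimator over $\HH(s,1)$ is at least $4^{-B}/100$. Any polynomial rate therefore requires a memory of order at least $\log n$.
\end{enumerate}
\end{theor}

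Part~2 is the classical phenomenon of \citet{Lep90} and \citet{Bro96}. We include its short proof for the present model.

\section{Applications}\label{sec:app}

\subsection{Particular memory budgets}

Table~\ref{tab} gives the order of the factor $u$ in the optimal adaptive rate $(u/n)^{s/(2s+3)}$, as read from Theorems~\ref{theo:main} and~\ref{theo:mse}. Its first row corresponds to one scan, which uses the same order of memory as~\eqref{eq:RM} with a nonrandom bandwidth. Its last row corresponds to keeping all the bandwidths, as Lepski's method does.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Order of $B$ & $\delta$ fixed & $\delta=1/\log n$ & $\delta=1/n$ & mean square\\
\hline
$\log n$ & $\log n$ & $\log n\,\log\log n$ & $\log^2n$ & $\log n$\\
$\log^2n/\log\log n$ & $\log\log n$ & $(\log\log n)^2$ & $\log n\,\log\log n$ & $\log n$\\
$\log^2n$ or more & $\log\log n$ & $\log\log n$ & $\log n$ & $\log n$\\
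\hline
\end{tabular}
\caption{The factor by which the sample size is divided in the optimal adaptive rate.}\label{tab}
\end{table}

\subsection{Densities with a bounded derivative}

Under the hypothesis of \citet{Sla16} we know that $s\ge2$. The rate $n^{-2/7}$ can then be kept with no logarithmic loss. This agrees with the observation of \citet{Cai06} that, at a fixed confidence level, adapting to finitely many classes is free. Let $F^\circ_n$ be defined by~\eqref{eq:est} with the nonrandom level $\lfloor q/7\rfloor$ in place of $\jh_{q-1}$, so that its bandwidth is of order $n^{-1/7}$. Let $\overline F_n$ be the point closest to $F_{n,X}(x)$ in the interval
\begin{equation}\label{eq:interval}
\big[F_n^\circ-5A\sqrt\ell\,n^{-2/7},\ F_n^\circ+5A\sqrt\ell\,n^{-2/7}\big].
\end{equation}
This requires one more stored number.

\begin{coro}\label{coro:clip}
Assume (A1) and (A2). Fix $m\ge1$, $L\ge1$ and $\delta\in(0,1/4]$, and take $\ell=\log(1/\delta)$. Then
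\[
\sup_{F_X\in\HH(2,L)}\E\big[\overline F_n-F_X(x)\big]^2=O(n^{-4/7}).
\]
Moreover, for every $s\in(2,r]$ and all large $n$, with $C$ depending only on $K$ and $\sigma$,
\[
\sup_{F_X\in\HH(s,L)}\PP\Big(|\overline F_n-F_X(x)|>CL^{\frac3{2s+3}}\Big(\frac{u_Q}n\Big)^{\frac s{2s+3}}\Big)\le\delta .
\]
\end{coro}

Thus one fully recursive estimator has the best rate of Theorem~1 of \citet{Sla16} under the hypothesis made there on $f_X$. With probability at least $1-\delta$, it is faster by a power of $n$ whenever the smoothness at $x$ exceeds two.

\section{Conclusion}\label{sec:concl}

The bandwidth of the stochastic approximation algorithm can be selected recursively. In mean square this costs nothing in the adaptive rate, and only a constant factor in memory and computing time. At a given confidence level there is a trade-off between memory and accuracy, given by~\eqref{eq:u}, and the scans attain it over the whole range of memory.

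Our results concern rates. The constants have not been optimized or tested numerically, no limit law is claimed for the selected bandwidth, and the lower bound of Theorem~\ref{theo:main} is proved for $s\ge1$ only. Lemma~\ref{lem:memory} below does not involve the error distribution, and may be of use in other problems of pointwise adaptation.

\section{Technical proofs}\label{sec:proofs}

We write $\FF_k=\sigma(Y_1,\ldots,Y_k)$, and $C$ denotes a constant which may change from line to line. If $g$ has two continuous derivatives and $g,g',g''$ are bounded, two integrations by parts give
\begin{equation}\label{eq:laplace}
\E\big[g(\varepsilon_1)-\sigma^2g''(\varepsilon_1)\big]=g(0).
\end{equation}
Hence $\E G_h(Y_1)=\E\,\mathcal K((x-X_1)/h)=\int K(z)F_X(x-hz)\,dz$. The density of $Y_1$ is at most $1/(2\sigma)$. Therefore, for $k\in E_q$, $j\ge0$ and $\theta_q(j)=\E Z_k(j)$,
\begin{equation}\label{eq:moments}
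|Z_k(j)|\le A4^j,\qquad \E Z_k(j)^2\le A^28^j,\qquad|\theta_q(j)-F_X(x)|\le\beta(2^{-j})+2^{-q}.
\end{equation}
Also $A\ge1$ and $\beta\le A$. The function $\Phi$ is nondecreasing, $\Phi(z)\ge\sqrt z$, and $\Phi(az)\le\sqrt a\,\Phi(z)$ for $a\ge1$. If $F_X\in\HH(s,L)$ with $s\le r$, then (A2) gives $\beta(h)\le ALh^s$. The choice $h=(z/L^2)^{1/(2s+3)}$ then yields
\begin{equation}\label{eq:holder}
\Phi(z)\le2A\,L^{3/(2s+3)}z^{s/(2s+3)},\qquad0<z\le1.
\end{equation}

We shall use a standard exponential inequality several times.

\begin{lemma}\label{lem:exp}
Let $(W_k)$ be martingale differences with conditional variances at most $w$, and let $\lambda>0$ satisfy $|\lambda W_k|\le1$. Then, for $y>0$,
\[
\PP\Big(\exists N\ge1:\ \lambda\Big|\sum_{k\le N}W_k\Big|\ge N\lambda^2w+y\Big)\le2e^{-y}.
\]
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, the two sequences $\exp(\pm\lambda\sum_{k\le N}W_k-N\lambda^2w)$ are nonnegative supermartingales starting from $1$. Apply the maximal inequality to each of them.
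\end{proof}

Proposition~\ref{prop:oracle} is proved in Section~\ref{sec:p1}. Section~\ref{sec:p2} establishes the information inequality behind the lower bound. The theorems and the corollaries follow in Sections~\ref{sec:p3}--\ref{sec:p5}.

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{sec:p1}

Since $\eta_q^2\ge2^{-q}$, we have $\jh_q\le J_q\le q/3$. At any time $k\le n$, the number $kF_{k,X}(x)$ and the sums $D$ are thus multiples of $2^{-Q}$ bounded by $2An^{5/3}$. The counters and the levels are integers between $0$ and $n$. This proves Part~1.

For Part~2, write $\Phi_n=\Phi(u_Q/n)$. For $1\le q\le Q$, define
\[
j_q^*=\min\big\{j\ge0:\ \beta(2^{-j})\le A\eta_q2^{3j/2}\big\},\qquad\rho_q=\eta_q2^{3j_q^*/2}.
\]
Let $0<h\le1$. If $h\le2^{1-j_q^*}$, then $\eta_qh^{-3/2}\ge2^{-3/2}\rho_q$. Otherwise, the minimality of $j_q^*$ gives $\beta(h)\ge\beta(2^{1-j_q^*})\ge2^{-3/2}\rho_q$. Hence $\rho_q\le3\Phi(\eta_q^2)$. The sequence $(u_q)$ is nondecreasing and $n<2^{Q+1}$, so $\eta_q^2\le64\cdot2^{Q-q}u_Q/n$. We obtain
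\begin{equation}\label{eq:rho}
2^{-q}\le\eta_q\le\rho_q\le24\cdot2^{(Q-q)/2}\Phi_n .
\end{equation}

\emph{Step 1: one scan at one level.} Fix $q$, write $\eta=\eta_q$, and let $1\le j\le J_q$. We let the scans continue after the end of the epoch on independent copies of the data. By the strong Markov property, given the past at the arrival of a scan at level $j$, the variables
\[
\zeta_k=\frac{Z_k(j)-Z_k(j-1)}{2A\,2^{3j/2}}
\]
read from then on are independent and identically distributed, with mean
\[
\mu_j=\frac{\theta_q(j)-\theta_q(j-1)}{2A\,2^{3j/2}}.
\]
By~\eqref{eq:moments}, their variance is at most $1$, and $\eta|\zeta_k-\mu_j|\le2\eta\,2^{j/2}\le1$. Let $\overline\zeta_N$ be the mean of the first $N$ of them. Lemma~\ref{lem:exp} with $\lambda=\eta$ gives, for $N_0,y>0$,
\begin{equation}\label{eq:ville}
\PP\big(\exists N\ge N_0:\ |\overline\zeta_N-\mu_j|\ge(1+y)\eta\big)\le2e^{-N_0y\eta^2}.
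\end{equation}
By~\eqref{eq:rule}, the scan leaves the level at the first $N\ge b:=\lceil\ell/\eta^2\rceil$ for which $|\overline\zeta_N|\le3\eta$. Call this time $N_j$. From~\eqref{eq:ville},
\begin{equation}\label{eq:miss}
|\mu_j|\ge(4+y)\eta\quad\Longrightarrow\quad\PP(\text{level $j$ is reached and left})\le2e^{-\ell y}.
\end{equation}
If instead $|\mu_j|\le\eta$, then $\PP(N_j>N)\le2e^{-N\eta^2}$ for $N\ge b$. With $a=\eta^2/2$ we have $ab\le\ell$, and
\begin{equation}\label{eq:time}
\E e^{aN_j}=e^{ab}+(e^a-1)\sum_{N\ge b}e^{aN}\PP(N_j>N)\le e^{ab}+2e^{a(1-b)}\le e^\ell+2\le e^{2\ell}.
\end{equation}

\emph{Step 2: the bandwidth is not too small.} For $j>j_q^*$, \eqref{eq:moments} gives
\[
|\mu_j|\le\frac{\beta(2^{-j_q^*})+2^{-q}}{A\,2^{3j/2}}\le2^{-3/2}(\eta+\eta)\le\eta .
\]
Each scan has at most $\lceil J_q/m_q\rceil\le2q/m_q$ such levels, and it visits them first. If $\jh_q>j_q^*$, then for some scan the corresponding times $N_j$ add up to more than $2^q$. These times are independent, and $a2^q=16u_q$. By~\eqref{eq:time} and Markov's inequality,
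\[
\PP(\jh_q>j_q^*)\le m_q\exp\big(4\ell q/m_q-16u_q\big)\le q^{-15}e^{-12\ell q/m_q}.
\]
Call $q$ \emph{recent} if $Q/4\le q\le Q-1$. For such $q$ we have $q/m_q\ge Q/(4m_Q)$. So the event $\Omega_1$ that $\jh_q\le j_q^*$ for all recent $q$ satisfies $\PP(\Omega_1^c)\le2e^{-3\ell Q/m_Q}$.

\emph{Step 3: the bias.} Put $y_{q,j}=3t+(Q-q)+(j_q^*-j)$. Let $\Omega_2$ be the event that, for every recent $q$, each level $1\le j\le j_q^*$ which is left during epoch $q$ satisfies $|\mu_j|<(4+y_{q,j})\eta_q$. By~\eqref{eq:miss},
\[
\PP(\Omega_2^c)\le2e^{-3\ell t}\sum_{i\ge1}e^{-i}\sum_{i\ge0}e^{-i}\le2e^{-3\ell t}.
\]
We claim that on $\Omega_1\cap\Omega_2$, for every recent $q$,
\begin{equation}\label{eq:bias}
|\theta_{q+1}(\jh_q)-F_X(x)|\le C(t+Q-q)\rho_q .
\end{equation}
If $j_q^*>J_q$, then $\rho_q>1/2$, while the left side is at most $A+1$. Suppose that $j_q^*\le J_q$. Each level in $\{1,\ldots,J_q\}$ belongs to exactly one scan, so all the levels in $(\jh_q,j_q^*]$ have been left. Moreover $|\theta_{q+1}(j)-\theta_q(j)|\le2^{1-q}$ for all $j$. The left side of~\eqref{eq:bias} is therefore at most
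\[
\beta(2^{-j_q^*})+3\cdot2^{-q}+\sum_{\jh_q<j\le j_q^*}2A\,2^{3j/2}|\mu_j|
\le(A+3)\rho_q+2A\rho_q\sum_{i\ge0}2^{-3i/2}(4+3t+Q-q+i).
\]
This proves~\eqref{eq:bias}. Together with~\eqref{eq:rho}, it gives on $\Omega_1\cap\Omega_2$
\begin{equation}\label{eq:biastotal}
\frac1n\sum_{q\text{ recent}}2^{q+1}|\theta_{q+1}(\jh_q)-F_X(x)|\le C\Phi_n\sum_{i\ge1}(t+i)2^{-i/2}\le Ct\,\Phi_n .
\end{equation}

\emph{Step 4: the stochastic term.} For recent $q$ and $k\in E_{q+1}$, let
\[
W_k=\big(Z_k(\jh_q)-\theta_{q+1}(\jh_q)\big)\mathbf 1\{\jh_q\le j_q^*\},
\]
and let $W_k=0$ for the other $k$. These are martingale differences, because $\jh_q$ is determined before epoch $q+1$. By~\eqref{eq:moments}, \eqref{eq:rho} and $\eta_q^2\ge32\ell\,2^{-q}$, their conditional variances are at most
\[
A^2\rho_q^2/\eta_q^2\le18A^2n\Phi_n^2/\ell .
\]
If $1\le\jh_q\le j_q^*$, then $2^{\jh_q/2}\le1/\eta_q$, so $4^{\jh_q}\le\rho_q/\eta_q^2\le n\Phi_n/\ell$. The bound $4^{\jh_q}\le n\Phi_n/\ell$ also holds if $\jh_q=0$, since $\Phi_n\ge\sqrt{\ell/n}$ and $\ell\le n$. Thus $|W_k|\le2An\Phi_n/\ell$. Lemma~\ref{lem:exp} with $\lambda=\ell/(5An\Phi_n)$ and $y=3\ell t$ gives
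\begin{equation}\label{eq:noise}
\PP\Big(\frac1n\Big|\sum_{k\le n}W_k\Big|>20At\,\Phi_n\Big)\le2e^{-3\ell t}.
\end{equation}

\emph{Step 5: conclusion.} By~\eqref{eq:est}, $F_{n,X}(x)-F_X(x)$ is the average over $k\le n$ of the terms $Z_k(\jh_q)-F_X(x)$, where $k\in E_{q+1}$. The terms with $q<Q/4$ contribute at most
\[
\frac Cn\sum_{-1\le q<Q/4}2^{5q/3}\le Cn^{-1/2}\le C\Phi_n .
\]
On $\Omega_1\cap\Omega_2$, the other terms are controlled by~\eqref{eq:biastotal} and~\eqref{eq:noise}. Adding the three exceptional probabilities proves Part~2. \qed

\subsection{An information inequality for one-pass algorithms}\label{sec:p2}

The next lemma says, roughly, that $B$ bits cannot follow more than a constant times $B/\log n$ weak signals at once. Here $|\cdot|$ is the Euclidean norm, and entropies use natural logarithms.

\begin{lemma}\label{lem:memory}
There are an absolute constant $C$ and a sequence $\epsilon_n\to0$ such that the following holds for all large $n$. Let $d\le\log n$, $1\le B\le\log^2n$ and $0<v\le\log^3n$, and put $\vartheta=\sqrt{v/n}$. Under $\PP_0$, let $Y_1,\ldots,Y_n$ be independent with density $p_0$. Let $\xi=(\xi_1,\ldots,\xi_d):\R\to\R^d$ satisfy
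\[
\E_0\xi(Y_1)=0,\qquad\E_0\langle\lambda,\xi(Y_1)\rangle^2\le|\lambda|^2\quad(\lambda\in\R^d),\qquad|\xi|\le n^{1/10}.
\]
Under $\PP_j$, let the observations be independent with density $p_0(1+\vartheta\xi_j)$. For a $B$-bit estimator, let $\mathrm{KL}_j$ be the Kullback--Leibler divergence $\mathrm{KL}(\PP_0\,\|\,\PP_j)$ between the laws of $(M_n,U)$. Then
\[
\sum_{j=1}^d\mathrm{KL}_j\le\frac{CvB}{\log n}+\epsilon_n .
\]
\end{lemma}

\begin{proof}
The seed has the same law under all the measures. By conditioning on it, we may assume that the algorithm is deterministic. All expectations and entropies are taken under $\PP_0$. For an interval $I$ of integers, with $|I|$ elements, write $S_I=\sum_{k\in I}\xi(Y_k)$. For $a\le\tau$, let $H_\tau(a)$ be the conditional entropy of $M_\tau$ given $\FF_a$. It is nonincreasing in $a$ and lies in $[0,B]$.

\emph{Step 1: one interval.} Let $I=(a,b]$ with $b\le\tau\le n$ and $|I|\ge n^{1/4}$. We show that
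\begin{equation}\label{eq:entropy}
\E\big|\E(S_I\mid\FF_a,M_\tau)\big|^2\le4|I|\big(H_\tau(a)-H_\tau(b)+1/n\big).
\end{equation}
Let $z=\E(S_I\mid\FF_a,M_\tau)$. Let $\mathcal D$ be the divergence of the conditional law of $(Y_k)_{k\in I}$ given $(\FF_a,M_\tau)$ with respect to the unconditional law. On $\{M_\tau=\omega\}$, the density of the former with respect to the latter is
\[
\frac{\PP_0(M_\tau=\omega\mid\FF_b)}{\PP_0(M_\tau=\omega\mid\FF_a)}\le\frac1{\PP_0(M_\tau=\omega\mid\FF_a)}.
\]
Since there are at most $2^B$ states $\omega$, it follows that
\[
\E\mathcal D=H_\tau(a)-H_\tau(b),\qquad\PP_0(\mathcal D\ge y)\le2^Be^{-y}.
\]
For $|\lambda|\le n^{-1/10}$ we have $\log\E e^{\langle\lambda,S_I\rangle}\le|I||\lambda|^2$. The entropy inequality of Donsker and Varadhan then gives
\[
\langle\lambda,z\rangle\le\mathcal D+|I||\lambda|^2\qquad\text{for all }|\lambda|\le n^{-1/10}.
\]
If $|z|\le2|I|n^{-1/10}$, the choice $\lambda=z/(2|I|)$ yields $|z|^2\le4|I|\mathcal D$. Otherwise, the choice $\lambda=n^{-1/10}z/|z|$ yields $\mathcal D\ge|I|n^{-1/5}\ge n^{1/20}$. As $|z|^2\le|I|^2n^{1/5}$, the second case contributes at most $|I|n^{6/5}2^B\exp(-n^{1/20})\le|I|/n$ to $\E|z|^2$. This proves~\eqref{eq:entropy}.

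\emph{Step 2: the time scales share the memory.} Let $i_0=\lceil\frac14\log_2n\rceil$, and let $\mathcal N$ be the set of integers in $[\frac12\log_2n,\frac34\log_2n]$. For $\nu\in\mathcal N$ and $2^\nu\le\tau\le n$, set
\[
V(\tau,\nu)=2^{-\nu}\,\E\big|\E\big(S_{(\tau-2^\nu,\tau]}\mid\FF_{\tau-2^\nu},M_\tau\big)\big|^2 .
\]
Split $(\tau-2^\nu,\tau]$ into $(\tau-2^{i_0},\tau]$ and the intervals $I_i=(\tau-2^{i+1},\tau-2^i]$, $i_0\le i<\nu$. For the first piece we use $\E|S_I|^2\le d|I|$. For $I_i$, replacing $\FF_{\tau-2^\nu}$ by the larger $\sigma$-field $\FF_{\tau-2^{i+1}}$ can only increase the $L^2$ norm of the conditional expectation, and then~\eqref{eq:entropy} applies. Put
\[
e_i(\tau)=H_\tau(\tau-2^{i+1})-H_\tau(\tau-2^i)+1/n .
\]
The inequalities of Minkowski and Cauchy--Schwarz give
\[
V(\tau,\nu)\le2^{-\nu}\Big(\sqrt{d\,2^{i_0}}+2\sum_{i=i_0}^{\nu-1}2^{i/2}\sqrt{e_i(\tau)}\Big)^2
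\le2d\,2^{i_0-\nu}+24\sum_{i=i_0}^{\nu-1}2^{(i-\nu)/2}e_i(\tau).
\]
For fixed $\tau$ the entropy differences telescope, so $\sum_ie_i(\tau)\le B+1$. Summing over the $\nu\in\mathcal N$ with $2^\nu\le\tau$, we get $\sum_\nu V(\tau,\nu)\le CB$.

Now sum over $\tau$. Since $\mathcal N$ has at least $\frac14\log n$ elements, some $\nu\in\mathcal N$ satisfies
\[
\sum_{\tau=2^\nu}^nV(\tau,\nu)\le CnB/\log n .
\]
Put $\Delta=2^\nu\le n^{3/4}$. The part of this sum over some residue class of $\tau$ modulo $\Delta$ is at most $CnB/(\Delta\log n)$. The corresponding intervals $(\tau-\Delta,\tau]$, together with at most two shorter intervals at the ends, form a partition $\mathcal P$ of $(0,n]$. Since $M_a$ is $\FF_a$-measurable, we conclude that
\begin{equation}\label{eq:partition}
\sum_{I=(a,b]\in\mathcal P}\E\big|\E(S_I\mid M_a,M_b)\big|^2\le\frac{CnB}{\log n}+2d\Delta .
\end{equation}

\emph{Step 3: the chain rule.} Fix $j$. For $I=(a,b]\in\mathcal P$, let
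\[
L_I=\prod_{k\in I}\big(1+\vartheta\xi_j(Y_k)\big),\qquad\Lambda_I=\E(L_I\mid M_a,M_b).
\]
The states at the endpoints of $\mathcal P$ form a Markov chain under both $\PP_j$ and $\PP_0$, and $\Lambda_I$ is the ratio of the two transition probabilities. By data processing, the chain rule and $\E\Lambda_I=1$,
\[
\mathrm{KL}_j\le\sum_{I\in\mathcal P}\E\big[\Lambda_I-1-\log\Lambda_I\big].
\]
For all $y>0$ we have $y-1-\log y\le(y-1)^2+\chi(y)$, where $\chi(y)=\max\{0,-\log(2y)\}$. We treat the two terms in turn.

Let $S_{I,j}$ be the $j$th coordinate of $S_I$, and let $w=\vartheta^2\E\xi_j(Y_1)^2\le\vartheta^2$. Note that $\vartheta^2\Delta\le vn^{-1/4}\le1$. The terms in the expansion of the product $L_I$ are orthogonal, so
\[
\E\big[L_I-1-\vartheta S_{I,j}\big]^2=(1+w)^{|I|}-1-|I|w\le\vartheta^4\Delta^2 .
\]
Therefore
\[
\E(\Lambda_I-1)^2\le2\vartheta^2\,\E\big[\E(S_{I,j}\mid M_a,M_b)^2\big]+2\vartheta^4\Delta^2 .
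\]

Next take $p=n^{1/10}$. For large $n$ we have $p\vartheta|\xi_j|\le1/2$ and $p^2\vartheta^2\Delta\le1$. Taylor's formula gives $\E(1+\vartheta\xi_j(Y_1))^{-p}\le1+Cp^2\vartheta^2$, and hence $\E L_I^{-p}\le e^C$. The function $\chi$ is convex and $\chi(y)\le(2y)^{-p}$. By Jensen's inequality, $\E\chi(\Lambda_I)\le\E\chi(L_I)\le C2^{-p}$.

The partition has at most $3n/\Delta$ intervals. Summing over $I$ and $j$ and using~\eqref{eq:partition}, we obtain
\[
\sum_{j=1}^d\mathrm{KL}_j\le\frac{CvB}{\log n}+Cd\big((v+v^2)n^{-1/4}+n2^{-p}\big).
\]
The last term tends to zero uniformly in $d\le\log n$ and $v\le\log^3n$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:p3}

\emph{Part 1.} The memory bound is Part~1 of Proposition~\ref{prop:oracle}. Since $m\ge B/(2C_0\log n)$,
\[
u_Q\le\ell(1+Q/m)+\log Q\le Cu .
\]
For large $n$ we have $1\le u\le\log^3n\le n$. Apply Part~2 of the proposition with $t=1$, and then $\Phi(u_Q/n)\le C\Phi(u/n)$ and~\eqref{eq:holder}. The exceptional probability is at most $6\delta^3\le\delta$.

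\medskip
\emph{Part 2.} Here the constants depend only on $\sigma$, $s_0$ and $s_1$. In particular they do not depend on the number $\alpha\in(0,1)$, which will be chosen small. Put $v=\alpha^2u$ and $\vartheta=\sqrt{v/n}$.

\emph{Step 1: the alternatives.} Define $s(j)$ by $2^{-j}=(u/n)^{1/(2s(j)+3)}$. Let $\mathcal J$ be the set of positive integers $j$ with $s_0\le s(j)\le s_1$, and let $d$ be its cardinality. For large $n$,
\[
c_1\log n\le d\le\log n,\qquad2^j\le n^{1/5}\quad(j\in\mathcal J),
\]
with $c_1>0$.

Let $F_0$ have a smooth, compactly supported density equal to $1/4$ on $[x-1,x+1]$. It belongs to $\HH(s,1)$ for every $s\ge1$. The corresponding density $p_0$ of $Y_1$ is bounded below on $[x-1,x+1]$ by a positive constant depending only on $\sigma$. Let $g$ be a smooth function supported in $[-1,1]$, with $g(0)=0$ and $\kappa:=\sigma^2g''(0)>0$. For $j\in\mathcal J$, put $g_j(y)=g(2^j(y-x))$ and
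\[
F_j=F_0+\vartheta2^{-j/2}\big(g_j-\sigma^2g_j''\big).
\]
Since $\vartheta2^{3j/2}=\alpha2^{-js(j)}$, this reads
\[
F_j(x+z)=F_0(x+z)+\alpha2^{-js(j)}w_j(2^jz),\qquad w_j=4^{-j}g-\sigma^2g''.
\]
Each derivative of $w_j$ is bounded uniformly in $j$. As $s(j)\ge1$, the density is changed by at most $C\alpha$, and only on $[x-1,x+1]$. Thus $F_j$ is a distribution function for small $\alpha$. Let $P_j$ be the Taylor polynomial of $w_j$ at $0$ of degree $\lfloor s(j)\rfloor$. Then $|w_j(z)-P_j(z)|\le C|z|^{s(j)}$ on $\R$, by Taylor's formula for $|z|\le1$ and by the bound on the degree for $|z|>1$. Hence, for small $\alpha$,
\begin{equation}\label{eq:sep}
F_j\in\HH(s(j),1),\qquad|F_j(x)-F_0(x)|=\alpha\kappa\,(u/n)^{s(j)/(2s(j)+3)}.
\end{equation}

Let $\PP_j$ denote the law of the data and the seed when $F_X=F_j$. By~\eqref{eq:laplace}, the density of $Y_1$ under $\PP_j$ is $p_0(1+\vartheta\xi_j)$, where
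\[
\xi_j(y)=2^{j/2}g'\big(2^j(y-x)\big)/p_0(y).
\]
We have $\E_0\xi_j(Y_1)=0$, and $\xi_j$ vanishes outside $[x-2^{-j},x+2^{-j}]$. The covariances $\Gamma_{jk}=\E_0\xi_j(Y_1)\xi_k(Y_1)$ therefore satisfy $|\Gamma_{jk}|\le C\|g'\|_\infty^22^{-|j-k|/2}$. Also $\sum_{j\in\mathcal J}\xi_j^2\le C\|g'\|_\infty^2n^{1/5}$. We fix $g$, before choosing $\alpha$, with $\|g'\|_\infty$ so small that these bounds give
\begin{equation}\label{eq:schur}
\max_j\sum_k|\Gamma_{jk}|\le1,\qquad\sum_j\xi_j^2\le n^{1/5}.
\end{equation}
The symmetric matrix $\Gamma$ then has norm at most $1$, so $\xi=(\xi_j)_{j\in\mathcal J}$ meets the conditions of Lemma~\ref{lem:memory}.

\emph{Step 2: reduction to a test.} Suppose that the conclusion fails with $c=\alpha\kappa/3$, and consider
\[
\mathcal A=\big\{|\widehat F_n-F_0(x)|\le c(u/n)^{s_1/(2s_1+3)}\big\}.
\]
Then $\PP_0(\mathcal A)\ge1-\delta$. By~\eqref{eq:sep}, on $\mathcal A$ we have $|\widehat F_n-F_j(x)|\ge2c(u/n)^{s(j)/(2s(j)+3)}$. Hence $\PP_j(\mathcal A)\le\delta$ for all $j\in\mathcal J$. By data processing and $\delta\le1/4$,
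\begin{equation}\label{eq:KLlower}
\mathrm{KL}_j\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta,\qquad j\in\mathcal J .
\end{equation}

\emph{Step 3: three lower bounds on $v$.} First, $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. The divergence for the whole sample is thus at most $n\vartheta^2=v$, and~\eqref{eq:KLlower} gives
\begin{equation}\label{eq:v1}
v\ge\tfrac13\log(1/\delta).
\end{equation}

Second, we mix over the levels, as is usual in adaptive testing \citep{Spo96}. Let $\overline L$ be the likelihood ratio of $d^{-1}\sum_j\PP_j$ with respect to $\PP_0$. The probabilities of $\mathcal A$ under these two laws differ by at least $1/2$, so $\E_0|\overline L-1|\ge1$ and $\E_0\overline L^2\ge2$. On the other hand, by~\eqref{eq:schur} and the inequality $e^{vz}\le1+ze^v$ for $0\le z\le1$,
\[
\E_0\overline L^2=\frac1{d^2}\sum_{j,k}(1+\vartheta^2\Gamma_{jk})^n\le\frac1{d^2}\sum_{j,k}e^{v|\Gamma_{jk}|}\le1+\frac{e^v}d .
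\]
Consequently, for large $n$,
\begin{equation}\label{eq:v2}
v\ge\log d\ge\tfrac12\log\log n .
\end{equation}

Third, suppose that $B\le\log^2n$. Lemma~\ref{lem:memory} and~\eqref{eq:KLlower} give
\[
\frac d3\log\frac1\delta\le\frac{CvB}{\log n}+\epsilon_n .
\]
Since $d\ge c_1\log n$, there is $c_2\in(0,1/3]$ such that, for large $n$,
\begin{equation}\label{eq:v3}
v\ge c_2\frac{\log^2n}B\log\frac1\delta .
\end{equation}
If $B\ge\log^2n$, then~\eqref{eq:v3} already follows from~\eqref{eq:v1}, and the restriction on the memory is not used.

Adding \eqref{eq:v1}, \eqref{eq:v2} and~\eqref{eq:v3}, we get $3\alpha^2u\ge c_2u$. This is a contradiction once $\alpha^2<c_2/3$. \qed

\subsection{Proof of Theorem~\ref{theo:mse}}\label{sec:p4}

\emph{Part 1.} For $m=\ell=1$ we have $u_Q\le3\log n$. By~\eqref{eq:moments} and $\jh_q\le q/3$, the error never exceeds $2An^{2/3}$. Integrating the bound of Proposition~\ref{prop:oracle} gives
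\[
\E\big[F_{n,X}(x)-F_X(x)\big]^2\le C\Phi^2(u_Q/n)+8A^2n^{4/3}e^{-3Q}.
\]
We have $e^{-3Q}\le8n^{-3}$ and $\Phi^2(\log n/n)\ge1/n$, so the right side is at most $C\Phi^2(\log n/n)$. The second assertion follows from~\eqref{eq:holder}.

\emph{Part 2.} The construction of a single alternative $F_j$ in Section~\ref{sec:p3} does not require $j$ to be an integer. Use it with $u=\log n$ and $s(j)=s$, and with $\alpha$ so small that, in addition, $\alpha^2<a-2s/(2s+3)$. The likelihood ratio has second moment at most $(1+\vartheta^2)^n\le n^{\alpha^2}$ under $\PP_0$. Since $F_0\in\HH(s',1)$, the Cauchy--Schwarz inequality gives
\[
\E_j|\widehat F_n-F_0(x)|=O\big(n^{(\alpha^2-a)/2}\big)=o\big(n^{-s/(2s+3)}\big).
\]
By~\eqref{eq:sep}, $\E_j|\widehat F_n-F_j(x)|\ge(\alpha\kappa-o(1))(\log n/n)^{s/(2s+3)}$. Jensen's inequality completes the argument.

\emph{Part 3.} Let $N=2^{B+2}$. For $1\le i\le N$, take a distribution function equal to $i/N$ on $[x-1,x+1]$. It belongs to every $\HH(s,1)$. Given the seed, $\widehat F_n$ takes at most $2^B$ values, and each of them is at distance less than $1/(2N)$ from at most one point $i/N$. The $N$ probabilities of an error below $1/(2N)$ thus add up to at most $2^B=N/4$. For some $i$, the mean squared error is then at least $\frac34(2N)^{-2}\ge4^{-B}/100$. \qed

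\subsection{Proofs of Corollaries~\ref{coro:threshold} and~\ref{coro:clip}}\label{sec:p5}

\emph{Corollary~\ref{coro:threshold}.} If the lower limit is positive, then $B_n\ge C_0\log n$ for large $n$ and $u=O(\log\log n)$. Part~1 of Theorem~\ref{theo:main} then provides the estimators. If it is zero, we may replace $B_n$ by $\max\{B_n,\lceil C_0\log n\rceil\}$, and $u/\log\log n\to\infty$ along a subsequence. As $s/(2s+3)\ge1/5$ on $[s_0,s_1]$, Part~2 of the theorem excludes every constant $C$. \qed

\medskip
\emph{Corollary~\ref{coro:clip}.} The estimator $F_n^\circ$ is an average of independent terms, and the bandwidth of the $k$th term lies between $n^{-1/7}$ and $2k^{-1/7}$. By~\eqref{eq:moments}, the centred terms are bounded by $2An^{2/7}$ and have variance at most $A^2n^{3/7}$. On $\HH(s,L)$,
\[
|\E F_n^\circ-F_X(x)|\le\frac1n\sum_{k=1}^n\big(AL\,2^sk^{-s/7}+2/k\big),
\]
which is $O(n^{-2/7})$ if $s=2$ and $o(n^{-2/7})$ if $s>2$. The first assertion follows, because $|\overline F_n-F_n^\circ|\le5A\sqrt\ell\,n^{-2/7}$.

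For large $n$, Lemma~\ref{lem:exp} with $\lambda=\sqrt\ell/(An^{5/7})$ and $y=3\ell$ gives
\[
\PP\big(|F_n^\circ-\E F_n^\circ|>4A\sqrt\ell\,n^{-2/7}\big)\le2\delta^3 .
\]
So, for $s>2$ and large $n$, the interval~\eqref{eq:interval} contains $F_X(x)$ with probability at least $1-2\delta^3$. On that event, $|\overline F_n-F_X(x)|\le|F_{n,X}(x)-F_X(x)|$. Proposition~\ref{prop:oracle} with $t=1$ and~\eqref{eq:holder} now give the second assertion, with exceptional probability at most $8\delta^3\le\delta$. \qed

\end{document}
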